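\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\D}{\mathcal D}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}

\newcommand{\qed}{\mbox{\ \ \ }\rule{6pt}{7pt}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\qed\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof (#1):}}{\qed\par\medskip}

\title{Learning Decision Trees from a Semi-Random Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from a teacher whose mistakes are both persistent and strategic.
Each entry of the target's truth table is exposed with probability $\eta<1/2$, and an
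adversary who sees all the exposed entries rewrites them as it likes. This includes
persistent Massart noise. We ask whether decision trees can be learned in polynomial
time from such a teacher under an arbitrary distribution, and we prove that they can,
with no trusted labels at all. From unlabeled examples and queries to the corrupted
table, our algorithm recovers the true target to error $\epsilon$, apart from
polynomially many heavy points, an exception that is unavoidable. The distribution may
be chosen after the noise, so the table may be wrong on every example the learner draws.
The result holds for all functions that have both a small DNF and a small CNF. It rests
on a convex program that corrects almost all labels in any large enough set of points,
a task that we show is cryptographically hard when only the CNF is small. The same
program yields a deterministic polynomial time algorithm that exactly identifies
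monotone DNF from equivalence queries and the corrupted table.
\end{abstract}

\section{Introduction}

Membership queries are behind several of the strongest positive results in learning
theory. With them, monotone DNF formulas \cite{Valiant84,Angluin88} and decision trees
\cite{Bshouty95} can be learned in polynomial time under every distribution, which is not
known to be possible from random examples alone. These algorithms, however, act on
individual answers, and one wrong answer can derail them. Asking again does not help when
the teacher is a person with a misconception, a database, or a trained model, because such
a teacher repeats its mistakes. Nor is there much reason to expect its mistakes to occur
at the same rate everywhere. In this work we show that distribution-free query learning
remains possible when errors are persistent and only an upper bound on their rate is known.

We consider a {\em semi-random teacher}. Nature exposes each point of $\cube$
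independently with probability $\eta<1/2$. An adversary inspects the exposed set, and then
chooses the target, the distribution of examples, and the teacher's answers on the exposed
points. This is a persistent form of the malicious misclassification noise of Sloan
\cite{Sloan88}, also known as Massart noise \cite{MN06}. The two usual remedies for noise
both fail here. A vote among the Hamming neighbors of a point can be wrong even without
noise, since an arbitrary distribution may sit on points most of whose neighbors have the
opposite label. Averaging a pool of answers and subtracting the noise rate fails as well.
If a fraction $\alpha\le\eta$ of the pool is positive, then by lying less often the
adversary can make the frequency of positive answers equal to $\eta$, just as it could
for a pool with no positives. A leaf of an $s$-leaf tree may account for only a $1/s$
fraction of the data, so such small signals are the ones we need to find.

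Our main result (Theorem \ref{thm:learn}) is that decision trees, and more generally
functions with a small DNF and a small CNF, can nevertheless be learned in time polynomial
in $n$, the size of the target, $1/\epsilon$ and $1/(1-2\eta)$. The learner sees only
unlabeled examples and the corrupted table. It reaches error $\epsilon$ with respect to the
{\em true} target whenever no single point has probability above an inverse polynomial
threshold. Under every distribution, it predicts the teacher's labels within $\epsilon$ of
how well the target does (Corollary \ref{cor:opt}). The proof has two parts. We first show
how to repair almost all labels in any large set of points by querying points that lie
between pairs of them (Theorem \ref{thm:repair}). We then give a learner that tolerates
the errors that remain. When a reliable equivalence oracle is available, the same tools
identify monotone DNF exactly, even if the counterexamples are chosen with full knowledge
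of the noise (Theorem \ref{thm:mdnf}).

\subsection{Related Work}

Persistent noise at a uniform rate was introduced by Goldman, Kearns and Schapire
\cite{GKS93}. Under the uniform distribution it can be tolerated for automata \cite{RR95}
and for DNF \cite{JSS99}; see \cite{CTV26} for recent work on automata with reliable
counterexamples. Angluin and Slonim \cite{AS94} learn monotone DNF exactly when a random
set of answers is missing, handle some one-sided errors, and discuss other error models.
Bshouty and Eiron \cite{BE02} allow almost all answers to be missing. Feldman and Shah
\cite{FS09} show that errors are strictly harder than omissions if noisy parity is hard,
so no generic reduction is to be expected. Arbitrary lies can be handled for many classes
in time polynomial in their number \cite{AKST97}, whereas our teacher may lie on a
constant fraction of the queries.

Decision trees are agnostically learnable with queries under the uniform distribution
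\cite{GKK08}, but in distribution-free agnostic learning queries add no power
\cite{Feldman09}. Without queries, halfspaces can be learned under Massart noise to error
$\eta+\epsilon$ \cite{DGT19}, and matching the error of the target takes
superpolynomially many statistical queries \cite{CKMY20}. We know of no earlier polynomial
time distribution-free algorithm for decision trees or monotone DNF under persistent
Massart noise.

Our proofs draw on several known ideas. Semidefinite programming is a standard tool
against semi-random adversaries \cite{FK01}, and our program uses the normalization of the
clustering relaxation of Peng and Wei \cite{PW07}. Balcan et al.\ \cite{BBBCPS14} combine
local majority votes with a learner that tolerates the residual errors, for linear
separators under the uniform distribution. We divide the work in the same way, and use a
vote of this kind for distant pairs. The form of our hypothesis and the walk toward a
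negative example come from Bshouty's monotone theory \cite{Bshouty95}. The refinement of
stored examples by intersection in Section \ref{sec:mdnf} follows Angluin, Frazier and
Pitt \cite{AFP92}.

\section{Setup}

The target is a function $f:\cube\to\{-1,+1\}$. A {\em subcube} is a set obtained by
fixing some coordinates, and $[x,y]$ denotes the smallest subcube containing $x$ and $y$.
We say that $f$ has {\em cover size} at most $s$ if $\cube$ is the union of at most $s$
subcubes, possibly overlapping, on each of which $f$ is constant. Equivalently, $f$ has a
DNF and a CNF with at most $s$ terms and clauses in total. A decision tree with $s$ leaves
has cover size at most $s$.

The {\em exposed set} $B\subseteq\cube$ contains each point independently with probability
$\eta<1/2$. A {\em table for $f$} is any $F:\cube\to\{-1,+1\}$ that agrees with $f$ outside
$B$. A membership query at $u$ returns $F(u)$. The learner knows $\eta$ and a bound $s$ on
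the size of the target, but not $B$. If each label is flipped independently with its own
unknown probability $\eta(u)\le\eta$, then the flipped set can be coupled to lie inside
$B$, so Massart noise is a special case. All numerical parameters are taken to be rational.

Let $\gamma=1-2\eta$, and put $\xi(u)=-1$ for $u\in B$ and $\xi(u)=1$ otherwise. The
variables $\xi(u)$ are independent with mean $\gamma$, and every table satisfies
\begin{equation}\label{eq:table}
f(u)F(u)\ge \xi(u)\qquad\mbox{for all }u.
\end{equation}
For a confidence parameter $\delta\in(0,1)$, we set
$$L=n+\lceil\ln(4/\delta)\rceil,\qquad k=\lceil\log_2(4L/\gamma^2)\rceil,\qquad
\Delta=9^k\le(8L/\gamma^2)^{3.17}.$$

\subsection{Blocks and regular noise}

We will process points in groups of two kinds. A list of distinct points $y_1,\dots,y_m$ is
a {\em scattered block} if all their pairwise Hamming distances are at least $k$. It is a
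{\em clustered block} with center $c$ if every $y_i$ is at distance less than $k$ from $c$.

\begin{lemma}\label{lem:blocks}
For any $m$, any set $Y\subseteq\cube$ can be split in polynomial time into blocks of size
$m$ and fewer than $m^2$ leftover points.
\end{lemma}
\begin{proof}
While at least $m^2$ points remain, greedily choose a maximal subset of them with pairwise
distances at least $k$. If it has at least $m$ points, remove $m$ of them as a scattered
block. Otherwise every remaining point is at distance less than $k$ from one of fewer than
$m$ chosen points. One of these is then the center of a clustered block of size $m$, which
we remove.
\end{proof}

In a clustered block, let $r_i$ be the set of coordinates where $y_i$ differs from $c$, and
let $u_{ij}$ be the point obtained from $c$ by flipping $r_i\cup r_j$. These points have
two useful properties. First, $u_{ij}\in[y_i,y_j]$, since $u_{ij}$ agrees with $y_i$ and
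$y_j$ wherever they agree with each other. Second, any point equals $u_{ij}$ for at most
$\Delta$ ordered pairs $(i,j)$. Indeed, the $r_i$ are distinct, and a set of size less than
$2k$ is the union of at most $3^{2k}$ ordered pairs of sets.

Call $B$ {\em regular} if the following two conditions hold.
\begin{description}
\item[(R1)] Every subcube $Q$ of dimension $k$ has $\sum_{u\in Q}\xi(u)>0$.
\item[(R2)] For every $m$ and every clustered block of size $m$ with any center, the
$m\times m$ matrix with entries $\xi(u_{ij})-\gamma$ has spectral norm at most
$6\sqrt{\Delta Lm}$.
\end{description}

\begin{lemma}\label{lem:regular}
With probability at least $1-\delta$, the exposed set is regular.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a given $Q$ violates (R1) with probability at most
$e^{-\gamma^22^k/2}\le e^{-2L}$. There are at most $3^n$ subcubes, and
$3^ne^{-2L}\le\delta/2$.

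For (R2), fix a block and its center, let $E$ be the matrix in question, and fix a unit
vector $v$. Then $v^\top Ev=\sum_u a_u(\xi(u)-\gamma)$, where
$a_u=\sum_{(i,j):u_{ij}=u}v_iv_j$. By Cauchy--Schwarz,
$\sum_ua_u^2\le\Delta\sum_{i,j}v_i^2v_j^2=\Delta$. Hoeffding's inequality gives
$$\Pr\left[|v^\top Ev|>3\sqrt{\Delta Lm}\right]\le 2e^{-4.5Lm}.$$
The unit sphere has a $1/4$-net of size at most $9^m$, and the norm of a symmetric matrix
is at most twice the maximum of $|v^\top Ev|$ over such a net \cite{Vershynin18}. There are
at most $2^{n(m+1)}\le4^{nm}$ choices of block and center. So (R2) fails for a given $m$
with probability at most
$$4^{nm}\cdot 9^m\cdot2e^{-4.5Lm}\le\frac\delta2\left(36e^{-4.5}\right)^{nm}
\le\frac\delta2\,2^{-m}.$$
Summing over $m\ge1$ completes the proof.
\end{proof}

Our algorithms use the randomness of $B$ only through this lemma. Regularity does not
refer to the target, the table or the examples, which is why all of these may be chosen
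after $B$.

\section{Analysis of the repair procedure}

\subsection{Votes on pairs}

Given a block $y_1,\dots,y_m$, we use membership queries to build a symmetric matrix $A$
of {\em votes}.
\begin{description}
\item[Clustered block:] Set $A_{ij}=F(u_{ij})$ for all $i,j$.
\item[Scattered block:] Set $A_{ii}=0$. For $i<j$, choose any $k$-dimensional subcube of
$[y_i,y_j]$, and let $A_{ij}=A_{ji}$ be the majority value of $F$ on it, breaking ties
arbitrarily.
\end{description}
This takes at most $2^km^2$ queries. Call a set of indices $I$ a {\em positive group} if the
points $y_i$, $i\in I$, lie in one subcube on which $f\equiv+1$. Define {\em negative
groups} likewise.

Suppose $B$ is regular. We claim that there is a symmetric matrix $E$ with
$\|E\|\le6\sqrt{\Delta Lm}$ such that
\begin{equation}\label{eq:votes}
\begin{array}{rl}
A_{ij}\ge\gamma+E_{ij} & \mbox{if $i,j$ lie in a common positive group,}\\[2pt]
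-A_{ij}\ge\gamma+E_{ij} & \mbox{if $i,j$ lie in a common negative group,}
\end{array}
\end{equation}
including when $i=j$. For such pairs $f$ is constant on $[y_i,y_j]$. In a clustered block we
can therefore take $E_{ij}=\xi(u_{ij})-\gamma$, by (\ref{eq:table}) and (R2). In a scattered
block, (R1) shows that $A_{ij}=f(y_i)$ for such pairs when $i\ne j$, so we can take $E$ to be
minus the identity matrix.

We know nothing about votes between different groups, and these may be almost all of the
votes. In particular, a set of negative points can have an overwhelmingly positive average
vote. What gives it away is that it contains groups whose average vote is negative. We
therefore look for weights on pairs under which {\em no} large subset votes negative, and
we certify this with a spectral bound. For $\theta\in(0,1/4]$, let
$$m=m(\theta)=\left\lceil\frac{144\,\Delta Ls^4}{\gamma^2\theta^6}\right\rceil,\qquad
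q=\frac{\theta m}{s},\qquad \rho=\frac{\gamma\theta^3m}{2s^2}.$$
The value of $m$ is chosen so that $6\sqrt{\Delta Lm}\le\rho$, and hence $\|E\|\le\rho$. For
a block of size $m$, consider the following program over symmetric $m\times m$ matrices $X$
and $Z$:
\begin{equation}\label{eq:sdp}
\begin{array}{rl}
\mbox{maximize} & \one^\top X\one\\[2pt]
\mbox{subject to} & X\succeq0,\qquad X\one\le\one,\qquad \|Z\|\le\rho/q,\\[2pt]
 & 0\le X_{ij}\le1/q\quad\mbox{and}\quad X_{ij}A_{ij}\ge Z_{ij}\qquad\mbox{for all }i,j.
\end{array}
\end{equation}
This is a semidefinite program with a bounded feasible region. Let $J$ be the all-ones
matrix and $\alpha=\gamma\theta^2/(16sm)$. The point $X=\alpha(\mathrm{Id}+J)$,
$Z=-4\alpha J$ satisfies every constraint with slack at least $\alpha$, so the region
contains a known ball of inverse polynomial radius. The ellipsoid method \cite{GLS88} thus
finds in polynomial time a feasible solution whose value is within $1$ of the optimum. We
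call this the {\em computed solution}.

\begin{lemma}\label{lem:sdp}
Let $B$ be regular, let $f$ be any function, and let $F$ be a table for $f$. For any block
of size $m(\theta)$:
\begin{enumerate}
\item[(a)] If $I_1,\dots,I_t$ are disjoint positive groups, each of size at least $q$, then
the optimum of (\ref{eq:sdp}) is at least $|I_1|+\dots+|I_t|$.
\item[(b)] If $I$ is a negative group, then every feasible solution has
$\one_I^\top X\one_I\le\theta^2|I|/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E_I$ and $X_I$ for the principal submatrices indexed by $I$. For (a), take
$X=\sum_l\one_{I_l}\one_{I_l}^\top/|I_l|$ and $Z_{ij}=X_{ij}E_{ij}$. Then $Z$ is block
diagonal with blocks $E_{I_l}/|I_l|$, so $\|Z\|\le\rho/q$. The constraint
$X_{ij}A_{ij}\ge Z_{ij}$ follows from (\ref{eq:votes}) inside each $I_l$, and reads $0\ge0$
elsewhere. The other constraints are immediate, and the value is $\sum_l|I_l|$.

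For (b), nonnegativity of $X$ and (\ref{eq:votes}) give
$Z_{ij}\le X_{ij}A_{ij}\le-\gamma X_{ij}-X_{ij}E_{ij}$ for $i,j\in I$. Sum over these pairs.
Since $X_I\succeq0$, we obtain
$$\gamma\,\one_I^\top X\one_I\;\le\;-\one_I^\top Z\one_I-\langle X_I,E_I\rangle
\;\le\;\|Z\|\,|I|+\|E\|\,\mathrm{tr}(X_I)\;\le\;\frac{2\rho|I|}{q}
\;=\;\frac{\gamma\theta^2|I|}{s}.$$
Dividing by $\gamma$ gives the claim.
\end{proof}

\subsection{Repairing an arbitrary set of points}

For $\beta\in(0,1]$, define $M(\beta)=\lceil 2\,m(\beta/16)^2/\beta\rceil$. This is
polynomial in $L$, $s$, $1/\gamma$ and $1/\beta$.

\begin{theorem}\label{thm:repair}
Let $B$ be regular, let $f$ have cover size at most $s$, and let $F$ be a table for $f$.
There is a deterministic algorithm that, given queries to $F$ and any set $Y$ of at least
$M(\beta)$ points, outputs labels for $Y$ that differ from $f$ on at most $\beta|Y|$ points.
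It runs in time $\poly(|Y|,L,s,1/\gamma,1/\beta)$.
\end{theorem}

The theorem asks nothing of $Y$ except its size. For instance, $F$ may be wrong at every
point of $Y$. We refer to this algorithm as {\em repair with accuracy $\beta$}.

\begin{proofof}{Theorem \ref{thm:repair}}
Let $\theta=\beta/16$ and $m=m(\theta)$, and split $Y$ as in Lemma \ref{lem:blocks}. Label
the leftover points arbitrarily, which costs fewer than $m^2\le\beta|Y|/2$ errors. For each
block, take the computed solution of (\ref{eq:sdp}), let $p=X\one\in[0,1]^m$, and label
$y_i$ positive iff $p_i\ge1/2$.

Fix a block and let $P=\{i:f(y_i)=+1\}$. Assigning each point to a subcube of the cover that
contains it partitions the indices into at most $s$ groups. Groups of size less than $q$
hold at most $sq=\theta m$ indices in total. So by Lemma \ref{lem:sdp}(a),
$$\sum_ip_i\ge|P|-\theta m-1\ge|P|-2\theta m.$$
For a negative group $I$, Cauchy--Schwarz for the semidefinite form $X$ and Lemma
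\ref{lem:sdp}(b) give
$$\sum_{i\in I}p_i=\one_I^\top X\one\le
\sqrt{(\one_I^\top X\one_I)(\one^\top X\one)}\le\theta\sqrt{m|I|/s}.$$
The sum of $\sqrt{|I|}$ over the groups of the partition is at most $\sqrt{sm}$, so
$\sum_{i\notin P}p_i\le\theta m$. It follows that $\sum_{i\in P}(1-p_i)\le3\theta m$, and so
$\|p-\one_P\|_1\le4\theta m$. Each mislabeled point contributes at least $1/2$ to this norm.
The block thus has at most $8\theta m=\beta m/2$ errors.
\end{proofof}

We will also need a weighted version.

\begin{corollary}\label{cor:weighted}
Under the assumptions of Theorem \ref{thm:repair}, let $\mu$ be an explicitly given measure
on $\cube$ with total mass at most $V$ and with $\mu(x)\le w$ for all $x$. In polynomial time
we can label its support so that the mislabeled points have mass at most
$\beta V+2M(\beta)w$.
\end{corollary}
\begin{proof}
Sort the support by decreasing mass and cut it into consecutive pieces of $M=M(\beta)$
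points. Repair each full piece with accuracy $\beta$, and label an incomplete last piece
arbitrarily. The first piece and the incomplete piece have mass at most $2Mw$ together. Any
other piece has at most $\beta M$ errors, each no heavier than the average point of the
preceding piece. Their mass is thus at most $\beta$ times the mass of the preceding piece.
\end{proof}

\subsection{A negative result for one-sided covers}

Theorem \ref{thm:repair} assumes that the positive points and the negative points are both
covered by few subcubes. We now show that covering just one of the two classes is not
enough. We use the fact that one-way functions yield a stateless signature scheme with
deterministic verification that is {\em strongly unforgeable}: no polynomial time algorithm
with a signing oracle can, with non-negligible probability, produce a valid
message--signature pair that the oracle did not supply \cite[Section 6.5.2]{Goldreich04}.
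The use of signatures to disable membership queries is due to Angluin and Kharitonov
\cite{AK95}.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1/2)$ and assume that one-way functions exist. For every polynomial $M$ and
every randomized polynomial time algorithm, the following holds for infinitely many $n$. An
adversary can choose a CNF with $O(n)$ clauses, a table for it, and a set of $M(n)$ points,
so that with probability at least $1/3$ the algorithm mislabels at least half of the set.
\end{theorem}
\begin{proof}
The adversary generates a key pair and writes the verification circuit as a CNF $\varphi$
with one variable per wire. If there are $n$ wires, then $\varphi$ has $O(n)$ clauses, and
its satisfying assignments are in bijection with the valid message--signature pairs. The
adversary signs $nM(n)$ independent uniform messages whose length is the security
parameter. It lets $Y$ consist of the first $M(n)$ resulting assignments that lie in $B$, and
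discards the others. With probability $1-o(1)$ the messages are distinct and there are enough
assignments in $B$. Up to $o(1)$ in total variation, we may therefore generate $Y$ by tossing
an independent coin of bias $\eta$ for each signed message.

Run the algorithm on $Y$ and answer every query with $-1$. If it queries a satisfying
assignment outside $Y$, then it has either forged a pair or guessed a discarded message. The
first event has negligible probability, because this run can be simulated with a signing
oracle. So does the second, because the discarded messages are uniform and independent of
$Y$.

Now consider two choices for the adversary. In the first, $f\equiv-1$ and $F\equiv-1$. In the
second, $f$ is $+1$ exactly on the satisfying assignments of $\varphi$, and $F$ is $-1$ on $B$
and equal to $f$ elsewhere. The two tables differ only at satisfying assignments outside $Y$,
so with probability $1-o(1)$ the two runs have the same output. The two targets disagree on
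all of $Y$. Hence for one of the choices the algorithm mislabels at least half of $Y$ with
probability at least $1/2-o(1)$.
\end{proof}

\section{Polynomial time learning with no trusted labels}\label{sec:learn}

We now turn from labeling a given set to producing a hypothesis that can be evaluated without
the teacher.

\begin{theorem}\label{thm:learn}
There are an algorithm running in time $\poly(L,s,1/\gamma,1/\epsilon)$ and a threshold
$\tau_0=1/\poly(L,s,1/\gamma,1/\epsilon)$ for which the following holds whenever $B$ is
regular. Let $f$ have cover size at most $s$, let $F$ be any table for $f$, and let $\D$ be
any distribution on $\cube$. Given unlabeled examples from $\D$ and queries to $F$, the
algorithm outputs a conjunction $h$ of DNF formulas such that, with probability at least
$1-\delta$ over the examples,
$$\Pr_{x\sim\D}\left[\,h(x)\ne f(x)\ \mbox{ and }\ \D(x)\le\tau_0\,\right]\le\epsilon.$$
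\end{theorem}

Together with Lemma \ref{lem:regular}, this gives overall success probability at least
$1-2\delta$, in time polynomial in $n$, $s$, $1/(1-2\eta)$, $1/\epsilon$ and $\log(1/\delta)$.

\begin{note}
Heavy points must be excepted. Take any $t$ points of $B$. Each of the $2^t$ functions that
equal $-1$ off these points is computed by a tree with at most $tn+1$ leaves, and the
constant $-1$ is a table for all of them. If $\D$ is uniform on the $t$ points, then every
learner has expected error at least $1/2$ on one of these targets. So no threshold can be
larger than about $n/s$.
\end{note}

The plan is as follows. Fix a point $a$, and say that $w$ is {\em below} $x$ if $w\in[a,x]$.
If $a$ and $x$ lie in a common negative subcube, then no positive point is below $x$. So, as
in \cite{Bshouty95}, we walk the positive examples toward $a$ to obtain a short list of
positive {\em witnesses}, and we reject any point with no witness below it. Because repair
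works only on large sets, we move all the examples together, and we stop them at any point
where enough mass has gathered. A small fraction of the witnesses will then be negative. This
is the main difficulty, since even one such witness can lie below most of a negative subcube,
and we cannot tell which witnesses they are. Two pruning steps limit the harm. The first
ensures that each example in such a subcube has fewer than $K$ witnesses below it, where $K$
{\em does not depend on the accuracy used in the walk}. The second removes the few witnesses
that still lie below too much of this mass.

Given $\lambda\in(0,1)$, set
\begin{equation}\label{eq:params}
K=M(1/4),\qquad \sigma=\frac{\lambda}{K},\qquad \beta=\frac{\sigma^2}{5n^2},\qquad
\tau=\frac{\beta}{2M(\beta)}.
\end{equation}
Observe that $K\ge7n$ and $s\tau\le\beta$, and that $1/\tau$ is polynomial in $L$, $s$,
$1/\gamma$ and $1/\lambda$.

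\begin{lemma}\label{lem:witness}
Under the assumptions of Theorem \ref{thm:repair}, let $\mu$ be an explicitly given measure of
total mass at most $1$ with $\mu(x)\le\tau$ for all $x$. For any point $a$, we can compute in
polynomial time a DNF $H_a$ with at most $1/\tau$ terms such that
\begin{enumerate}
\item[(a)] the points with $f(x)=+1$ that $H_a$ rejects have mass at most $\lambda$, and
\item[(b)] for every subcube $C\ni a$ on which $f\equiv-1$, the points of $C$ that $H_a$
accepts have mass at most $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The {\em level} of a point is its distance from $a$, and its {\em lower neighbors} are its
Hamming neighbors of smaller level. The construction has three steps.
\begin{description}
\item[Descent:] Label $\supp(\mu)$ using Corollary \ref{cor:weighted} with accuracy $\beta$.
Place a particle of mass $\mu(x)$ at each $x$ that is labeled positive. Then, for
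$j=n,n-1,\dots,0$, let $\nu_j(y)$ be the total mass of the particles now at a point $y$ of
level $j$. If $\nu_j(y)\ge\tau$, add $y$ to the set $W$ of witnesses and leave its particles
there. If $0<\nu_j(y)<\tau$, call $y$ {\em light}. Define a measure on level $j-1$ by
$$\mu_j(u)=\sum\{\nu_j(y):\ y\mbox{ is light and $u$ is a lower neighbor of }y\},$$
and label its support using Corollary \ref{cor:weighted} with accuracy $\beta$. Each light
point sends all its particles to one lower neighbor that is labeled positive. If it has no
such neighbor, its particles are discarded.
\item[First pruning:] For $b\in\supp(\mu)$, let $W_b$ be the set of current witnesses below
$b$. As long as there is a $b$ such that $|W_b|\ge K$ and repair with accuracy $1/4$ labels at
least $3/4$ of $W_b$ negative, delete all of $W_b$ from $W$.
\item[Second pruning:] Let $U=\{b\in\supp(\mu):|W_b|<K\}$, as computed after the first
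pruning. For $w\in W$, let $\pi(w)=\mu(\{b\in U:w\mbox{ is below }b\})$. Delete every $w$ with
$\pi(w)>K\tau/\sigma$.
\end{description}
Let $H_a$ accept $x$ iff some remaining witness is below $x$. The condition $w\in[a,x]$ says
that $x$ differs from $a$ wherever $w$ does, which is a term. There are at most $1/\tau$
witnesses, since each holds mass at least $\tau$. Each $\mu_j$ has at most $n|\supp(\mu)|$
points in its support, and each pass of the first pruning deletes a witness, so the running
time is polynomial.

We first analyze the descent. The initial labeling errs on mass at most
$\beta+2M(\beta)\tau=2\beta$. Each $\mu_j$ has total mass at most $n$ and point masses at most
$n\tau$, so its labeling errs on $\mu_j$-mass at most $2\beta n$. By the definition of
$\mu_j$, this also bounds the $\nu_j$-mass of the light points that have a mislabeled lower
neighbor. Call $x\in\supp(\mu)$ {\em spoiled} if its initial label is wrong, or if its particle
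ever visits a light point with a mislabeled lower neighbor. The spoiled points have mass at
most $2\beta+2\beta n^2\le4\beta n^2$.

The particle of an unspoiled point visits only positive points. It can be discarded only at a
light positive point $y$ that has no positive lower neighbor. Let $T$ be a subcube of the
cover containing such a $y$. Then $y$ agrees with $a$ on every free coordinate of $T$, since
otherwise it would have a lower neighbor in $T$. So $T$ determines $y$, there are at most $s$
such points, and they discard mass at most $s\tau\le\beta$. We draw three conclusions.
\begin{enumerate}
\item[(i)] Apart from a set of mass at most $5\beta n^2=\sigma^2$, every positive
$x\in\supp(\mu)$ has a particle that ends at a witness. This witness is below $x$.
\item[(ii)] At most $\sigma^2/\tau$ witnesses are negative, because a negative witness holds
only particles of spoiled points.
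\item[(iii)] Every witness holds mass at most $(n+1)\tau$. It starts with at most $\tau$, and
it receives less than $\tau$ from each of at most $n$ neighbors.
\end{enumerate}

Next we count deletions. By Theorem \ref{thm:repair}, at least half of any set deleted in the
first pruning is truly negative. So by (ii), that step deletes at most $2\sigma^2/\tau$
witnesses. In the second pruning, $\sum_w\pi(w)=\sum_{b\in U}\mu(b)|W_b|\le K$, so at most
$\sigma/\tau$ witnesses are deleted. By (i) and (iii), the positive mass that $H_a$ rejects is
at most
$$\sigma^2+(n+1)(2\sigma^2+\sigma)\le7n\sigma\le K\sigma=\lambda.$$
This proves (a).

For (b), let $b\in C\cap\supp(\mu)$. Since $[a,b]\subseteq C$, every witness below $b$ is
negative. If $K$ or more of them remained at the end of the first pruning, then repair would
label at least $3/4$ of them negative, and that step would not have ended. Hence $b\in U$. If
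$H_a$ accepts $b$, then $b$ is counted in $\pi(w)$ for some remaining negative witness $w$. By
(ii), the accepted mass in $C$ is at most $(\sigma^2/\tau)(K\tau/\sigma)=\lambda$.
\end{proof}

\begin{proofof}{Theorem \ref{thm:learn}}
Assume $\epsilon<1$, and let $\epsilon'=\epsilon/2$ and $\lambda=\epsilon'^2/(6s)$. Take $\tau$
from (\ref{eq:params}) and let $\tau_0=\tau/2$. Draw a sample, let $\widehat\D$ be its
empirical distribution, and let $\mu$ be the restriction of $\widehat\D$ to the points with
$\widehat\D(x)\le\tau$. Compute $H_a$ for every $a\in\supp(\mu)$. Start with $h\equiv+1$. As
long as some $H_a$ rejects $\mu$-mass at least $\epsilon'/(2s)$ among the points that $h$
accepts, replace $h$ by $h\wedge H_a$.

There are at most $2s/\epsilon'$ rounds. So by Lemma \ref{lem:witness}(a), the final $h$
rejects positive mass at most $2s\lambda/\epsilon'=\epsilon'/3$. Now let $C$ be a negative
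subcube of the cover that meets $\supp(\mu)$, and pick $a$ in the intersection. Among the
points of $C$ that $h$ accepts, those that $H_a$ rejects have mass less than $\epsilon'/(2s)$
by the stopping rule. The others have mass at most $\lambda$ by Lemma \ref{lem:witness}(b).
Summing over $C$, we get
$$\mu(h\ne f)\le\frac{\epsilon'}{3}+\frac{\epsilon'}{2}+s\lambda\le\epsilon'.$$

It remains to pass from the sample to $\D$. The hypothesis belongs to the class $\mathcal H$
of conjunctions of at most $2s/\epsilon'$ DNFs with at most $1/\tau$ terms each, and
$\ln|\mathcal H|=O(ns/(\epsilon\tau))$. For $g\in\mathcal H$, let
$R_g=\{x:g(x)\ne f(x),\ \D(x)\le\tau_0\}$. Take the sample size to be a large enough constant
times $(\ln|\mathcal H|+L)(\epsilon^{-2}+\tau^{-2})$. By Hoeffding's inequality and a union
bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
|\widehat\D(R_g)-\D(R_g)|\le\epsilon'\ \mbox{ for all }g\in\mathcal H,\qquad
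|\widehat\D(x)-\D(x)|\le\tau_0\ \mbox{ for all }x\in\cube.
\end{equation}
Every $x\in R_h$ then has $\widehat\D(x)\le\tau$. So
$\widehat\D(R_h)\le\mu(h\ne f)\le\epsilon'$, and $\D(R_h)\le\epsilon$.
\end{proofof}

Memorizing the sample gives guarantees of the usual form, with no exception for heavy points.

\begin{corollary}\label{cor:opt}
In the setting of Theorem \ref{thm:learn}, one can find in polynomial time a hypothesis $h'$
such that, with probability at least $1-\delta$,
$$\Pr_{x\sim\D}[h'(x)\ne F(x)]\le\Pr_{x\sim\D}[f(x)\ne F(x)]+\epsilon.$$
If the examples come with their true labels, one can instead ensure
$\Pr_{x\sim\D}[h'(x)\ne f(x)]\le\epsilon$.
\end{corollary}
\begin{proof}
By (\ref{eq:uniform}), every $x$ with $\D(x)>\tau_0$ occurs in the sample. Let $h'$ equal $F$
on the sample and $h$ elsewhere. Then $h'(x)\ne F(x)$ implies that $f(x)\ne F(x)$ or
$x\in R_h$. For the second claim, let $h'$ equal $f$ on the sample and $h$ elsewhere, so that
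it errs only within $R_h$.
\end{proof}

\section{Exact learning of monotone DNF}\label{sec:mdnf}

A monotone DNF with few terms can have exponential cover size, so the results above do not
apply to it. We show that it can still be learned, and learned exactly, with the help of an
{\em equivalence oracle} \cite{Angluin88}. Given a hypothesis, this oracle either confirms that
it equals $f$ or returns an arbitrary point on which the two differ.

\begin{theorem}\label{thm:mdnf}
Let $B$ be regular, let $f$ be a monotone DNF with at most $s$ terms, and let $F$ be any table
for $f$. There is a deterministic algorithm that identifies $f$ exactly in time
$\poly(L,s,1/\gamma)$, using queries to $F$ and equivalence queries whose hypotheses are
monotone DNFs. The counterexamples may depend on $B$ and $F$ in any way.
\end{theorem}

Answers that are missing independently with probability $p$ can be replaced by fair coins,
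which gives $\gamma=1-p$. So the theorem also covers the omission rates of \cite{AS94,BE02},
though with a larger polynomial.

Write $\le$ for the coordinatewise order, $\wedge$ for the coordinatewise minimum, and $|x|$
for Hamming weight. We identify each term of $f$ with the subcube of points that satisfy it.
This subcube is closed upward and closed under $\wedge$. Fix $\theta=1/4$ and $m=m(1/4)$.

The algorithm relies on a test that never accepts wrongly. Given a set $Y$, split it into
blocks of size $m$ by Lemma \ref{lem:blocks}. Say that $Y$ {\em passes} if the computed solution
of (\ref{eq:sdp}) has value at least $m/(4s)$ on some block.

\begin{lemma}\label{lem:test}
If there is a negative point $w$ with $y\le w$ for all $y\in Y$, then $Y$ does not pass. If
$|Y|\le2sm^2$ and at least $2m^2$ points of $Y$ lie in one term of $f$, then $Y$ passes.
\end{lemma}
\begin{proof}
In the first case, $f\equiv-1$ on the subcube $\{y:y\le w\}$, so each block is a single negative
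group. By Lemma \ref{lem:sdp}(b), its value is at most $m/(16s)$. In the second case there are
at most $2sm$ blocks, and they contain more than $m^2$ points of the term. Some block therefore
has a positive group of size at least $m/(2s)\ge q$. By Lemma \ref{lem:sdp}(a), its computed
value is at least $m/(2s)-1\ge m/(4s)$.
\end{proof}

\begin{proofof}{Theorem \ref{thm:mdnf}}
The algorithm keeps a set $S$ of positive points, initially empty. Let $N=2sm^2+1$. It repeats
the following two steps, which form a {\em phase}, until an equivalence query succeeds.
\begin{description}
\item[Collection:] Suppose that positive counterexamples $x_1,\dots,x_t$ have been received in
this phase. The {\em candidates} are the points of $S$ and the points $z\wedge x_i\wedge x_j$
with $z\in S$ and $i<j\le t$. A candidate $w$ is {\em refuted} if $w\le b$ for some negative
counterexample $b$ received so far. Submit the monotone DNF that accepts $x$ iff $w\le x$ for
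some unrefuted candidate $w$. Continue until $t=N$.
\item[Refinement:] For $z\in S$ and $i\le N$, let $Y_{z,i}=\{z\wedge x_i\wedge x_j:j>i\}$. If
$Y_{z,i}$ passes for some $z\in S$, choose such a $z$ of least weight and put
$z_i=z\wedge x_i$. Otherwise put $z_i=x_i$. After doing this for all $i$, add $z_1,\dots,z_N$
to $S$.
\end{description}
By the first part of Lemma \ref{lem:test}, every point added to $S$ is positive. Positive
candidates are never refuted, since $f$ is monotone. Each negative counterexample refutes a
candidate, so a phase makes at most $N+|S|(N^2+1)$ equivalence queries. As $S$ grows by at most
$N$ points per phase, it suffices to bound the number of phases.

For a term $T$, let $\ell(T)$ be the least weight of a point of $S\cap T$, or $n+1$ if there is
none. These values never increase. We show that every completed phase decreases one of them, so
that at most $s(n+1)$ phases are completed.

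Call an index $i$ {\em good} if every term containing $x_i$ contains $x_j$ for at least $2m^2$
indices $j>i$. A term $T$ rules out only the last $2m^2$ indices $j$ with $x_j\in T$. Since
$N>2sm^2$, a good index exists. Fix one, $i$.

We claim that if a term $T$ contains both $x_i$ and a point $z\in S$, then $Y_{z,i}$ passes. Let
$i<j<l$ with $x_j,x_l\in T$. The point $w=z\wedge x_i\wedge x_j$ lies in $T$, so it was an
unrefuted candidate when $x_l$ was received. The hypothesis rejected $x_l$, so $w\not\le x_l$,
and hence $w\ne z\wedge x_i\wedge x_l$. Thus $Y_{z,i}$ contains at least $2m^2$ distinct points
of $T$. Also $|Y_{z,i}|\le N-1=2sm^2$, and the claim follows from Lemma \ref{lem:test}.

Suppose first that no $Y_{z,i}$ passes, and let $T$ be a term containing $x_i$. By the claim,
$S\cap T$ is empty, so adding $z_i=x_i$ decreases $\ell(T)$. Suppose instead that
$z_i=z\wedge x_i$ for the chosen $z$, and let $T$ be a term containing $z_i$. Then $T$ contains
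both $z$ and $x_i$. By the claim, $Y_{z',i}$ passes for every $z'\in S\cap T$, so the choice of
$z$ gives $|z|=\ell(T)$. Since $z$ was an unrefuted candidate when $x_i$ was received,
$z\not\le x_i$. Therefore $|z_i|<|z|$, and again $\ell(T)$ decreases.
\end{proofof}

\section{Discussion}

We have shown that decision trees can be learned in polynomial time, under any distribution,
from a teacher that controls a random set of almost half the truth table, and that monotone DNF
can be identified exactly from such a teacher with the help of counterexamples. One way to see
why the adversary's knowledge does not help it is to count. Choosing $m$ examples gives it $nm$
bits of freedom, while a clustered block is checked against at least $m^2/\Delta$ independent
coins, and a scattered block is checked against subcubes that all have honest majorities.
Theorem \ref{thm:lower} shows that these checks depend on both classes being covered by few
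subcubes.

Several questions remain. Our polynomials have high degree, and we have not tried to optimize
them. It would be useful to replace the semidefinite program by a simple iterative rule. For
decision trees our guarantee is approximate, and we do not know whether equivalence queries allow
exact identification from a semi-random teacher in polynomial time. The method of Section
\ref{sec:mdnf} does not carry over directly, because a negative counterexample to a conjunction
of DNFs does not reveal which of them is at fault. In the other direction, we do not know whether
monotone DNF can be learned in polynomial time in this model with no trusted labels.

\end{document}
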